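# The exact worst-case error rate of conditionalized Bonferroni procedures under positive regression dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionalized multiple testing procedure discards the $p$-values above a fixed $\lambda\in(0,1)$, divides the others by $\lambda$, and corrects only for their number. Ellis, Pecanka and Goeman conjectured that the conditionalized Bonferroni procedure (CBP) controls the family-wise error rate (FWER) under positive correlation. We compute the exact supremum of the FWER, over all numbers of hypotheses, when the null $p$-values are supra-uniform and positively regression dependent (PRDS). The formula covers every conditionalized single-step or step-down procedure based on one sequence of critical values that decreases to zero. For the CBP the supremum exceeds $\alpha$ at every level, and equals $\alpha+(\pi^2-6)\alpha^2/12+O(\alpha^3)$. We derive explicit critical values whose worst case is exactly $\alpha$, none of which can be raised. For exactly uniform PRDS null $p$-values and sufficiently small $\alpha$, the CBP is valid if $\lambda>1-6/\pi^2$ and invalid if $\lambda<1-6/\pi^2$. For supra-uniform null $p$-values that are associated instead of PRDS, the supremum is 1. The general conjecture is therefore false. The counterexamples are not multivariate normal and do not decide that special case.

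## 1 Introduction

Tests of one-sided or interval hypotheses often produce null $p$-values that are much larger than uniform ones. The Bonferroni correction charges for each of them, although they have almost no chance of causing a false rejection. Ellis, Pecanka and Goeman (2020) and Zhao, Small and Su (2019) proposed a simple remedy: keep only the $p$-values that are at most $\lambda$, divide them by $\lambda$, and apply a multiple testing procedure (MTP) to the result. Both papers show that this preserves error control when the $p$-values are independent and the null $p$-values are supra-uniform. Tian and Ramdas (2021) use the same device in online testing.

The main attraction of the Bonferroni method, however, is that it tolerates dependence, and much less is known about its conditionalized version in this respect. Ellis et al. give a negatively dependent example in which the CBP fails. They prove control for two nonnegatively correlated standard normal statistics, under an expectation criterion, for mixtures of valid models, and asymptotically when the retained fraction concentrates. Zhao et al. prove asymptotic control for equicorrelated normal statistics. Ellis et al. conjecture that positive correlation suffices in general, and at least in the multivariate normal model. To our knowledge, the literature contains neither a counterexample nor a general finite-sample bound near $\alpha$ under PRDS, the standard form of positive dependence in multiple testing (Benjamini and Yekutieli, 2001).

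The conjecture has a natural motivation. Under positive dependence a very small $p$-value tends to come with many retained hypotheses, so the correction is strictest when it is most needed. But the number retained can also grow at just the rate that keeps the smallest $p$-value significant.

In this paper we show that this second mechanism is exactly the worst case under PRDS. It gives an explicit formula for the largest possible FWER of a whole class of conditionalized procedures. At $\alpha=0.05$ the value for the CBP is about $0.0508$. The conjecture thus fails under PRDS, but narrowly, and the formula tells us how to repair the procedure.

Sections 2 and 3 contain the definitions and the formula. Section 4 applies it to specific procedures. Section 5 treats exactly uniform null $p$-values, and Section 6 shows that association gives no protection. All proofs are in the Appendix.

## 2 Definition of the procedures and of positive dependence

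Throughout, $\alpha,\lambda\in(0,1)$ are chosen before the data are seen, and $R=\#\{i:p_i\le\lambda\}$ is the number of retained hypotheses. A *critical sequence* is a sequence $t$ with
$$1>t_1\ge t_2\ge\dots>0,\qquad t_k\to0 .$$
The conditionalized *single-step* procedure rejects $H_i$ if $p_i\le\lambda t_R$. The conditionalized *step-down* procedure goes through the retained $p$-values in increasing order and rejects for as long as $p_{(j)}\le\lambda t_{R-j+1}$. Neither rejects anything if $R=0$.

The choice $t_k=\alpha/k$ gives the CBP and the conditionalized procedure of Holm (1979). Using strict inequalities for rejection would not change any of our results.

**Definition 1 (supra-uniformity).** A $p$-value with distribution function $F$ is supra-uniform if $F(u)/u$ is nondecreasing on $(0,1]$.

This is the marginal condition of Ellis et al. It holds whenever $F$ has a nondecreasing density.

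**Definition 2 (PRDS).** Let $\boldsymbol p$ be the vector of $p$-values of the true hypotheses. It is PRDS if $P(\boldsymbol p\in D\mid p_i=u)$ is nondecreasing in $u$ for every component $p_i$ and every increasing Borel set $D$.

We assume nothing about the $p$-values of false hypotheses, so Definition 2 is implied by the condition of Benjamini and Yekutieli (2001). In all our examples every hypothesis is true, and the two conditions then coincide. One-sided $z$-tests with nonnegatively correlated, jointly normal statistics satisfy both definitions.

We write $\mathrm{FWER}^*(t)$ for the supremum of the FWER over all finite testing problems in which the null $p$-values are supra-uniform and PRDS.

## 3 FWER under positive regression dependence

For a critical sequence $t$, define
$$
\rho_k=\Big(\frac{1-t_{k+1}}{1-t_k}\Big)^{k},\qquad
a_k=(k+1)\Big(1-\frac1{\rho_k}\Big),\qquad
w_k=\frac{\rho_1\cdots\rho_k}{k(k+1)} .
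$$
We call $a_k$ the *local level* at $k$. The main result says that the worst case is the supremum of the weighted tail averages of the local levels.

**Theorem 1.** *Let $\lambda\in(0,1)$ and let $t$ be a critical sequence. For both the single-step and the step-down procedure,*
$$
\mathrm{FWER}^*(t)=\sup_{r\ge1}\ \frac{\sum_{k\ge r}w_ka_k}{\sum_{k\ge r}w_k} \tag{1}
$$
*if $\sum_k w_k<\infty$, and $\mathrm{FWER}^*(t)=1$ otherwise. In particular, the worst case does not depend on $\lambda$. It is approached by exchangeable $p$-values that have a joint density and nondecreasing marginal densities, with all hypotheses true.*

The extremal distributions are built as follows. Take integers $1\le r\le K$ and independent standard uniforms $U_1,\dots,U_K$, and put
$$
N=\max\Big(\{r\}\cup\big\{k\in\{r,\dots,K\}:\min(U_1,\dots,U_k)\le t_k\big\}\Big). \tag{2}
$$
Use $U_1,\dots,U_N$ as the rescaled retained $p$-values. This retains as many values as is compatible with a rejection. Raising $U_1$ can only lower $N$, which discards other values, so the dependence is positive. Reweighting the distribution by $1/N$ makes the retained values uniform. Finally, we place them at random positions in a long vector, and mix with two states in which everything or nothing is retained. These states make the regression monotone across $\lambda$ as well.

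Random placement is familiar from sharpness proofs under arbitrary dependence (Hommel, 1983; Guo and Rao, 2008), and the weight $1/N$ is the usual inversion of size biasing. The matching upper bound conditions on one $p$-value at a time, as in Benjamini and Yekutieli (2001) and in the expectation criterion of Ellis et al. It differs in following the smallest $p$-value and the retained count together, through a function that solves a linear differential equation.

## 4 FWER of specific conditionalized procedures

### 4.1 The CBP: a counterexample at every level

Define $\kappa(\alpha)$ by
$$
\frac1{1-\kappa(\alpha)}=\sum_{k=1}^\infty\frac1{k(k+1)}\,
\frac{\big(1-\alpha/(k+1)\big)^k}{\prod_{j=1}^k(1-\alpha/j)} . \tag{3}
$$

**Proposition 1.** *For all $\alpha,\lambda\in(0,1)$, the CBP and the conditionalized Holm procedure have $\mathrm{FWER}^*=\kappa(\alpha)$. Moreover,*
$$
\alpha<\kappa(\alpha)<\frac{\alpha}{1-\alpha/2},\qquad
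\kappa(\alpha)=\alpha+\frac{\pi^2-6}{12}\,\alpha^2+O(\alpha^3)\quad(\alpha\to0).
$$

Evaluating the series gives $\kappa(0.05)\approx0.0508$. The excess is already visible with $r=1$ and $K=2$ in (2). The reweighted distribution then has rejection probability
$$\alpha+\frac{(1-\alpha)\alpha^2}{8-4\alpha+\alpha^2}.$$

### 4.2 The conditionalized Šidák procedure

The procedure of Šidák (1967) is valid under PRDS. Conditionalization destroys this property too.

**Proposition 2.** *If $t_k=1-(1-\alpha)^{1/k}$, then $\mathrm{FWER}^*(t)=\min\{1,-\log(1-\alpha)\}$.*

For the CBP the supremum in (1) is attained at $r=1$. Here it is approached as $r\to\infty$.

### 4.3 Critical values that cannot be improved

Formula (1) suggests making every local level equal to $\alpha$. The resulting critical sequence is
$$
t_k^\circ=1-\prod_{j=k}^\infty\Big(1-\frac{\alpha}{j+1}\Big)^{1/j}. \tag{4}
$$

**Proposition 3.** *Let $\alpha,\lambda\in(0,1)$.*

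*(a) We have $\mathrm{FWER}^*(t^\circ)=\alpha$, and $1-e^{-\alpha/k}<t_k^\circ<\alpha/k$ for all $k$.*

*(b) Consider any MTP that, for every $k$, makes a rejection at each input in $[0,1]^k$ whose minimum is at most $t_k^\circ$. Suppose that for some $r$ it also makes a rejection on a subset of $(t_r^\circ,1]^r$ of positive Lebesgue measure. Then its conditionalized version has FWER above $\alpha$ for some supra-uniform PRDS null $p$-values.*

Part (b) allows rejection regions of any shape. In particular, no critical value in (4) can be raised. The repair costs little: at $\alpha=0.05$, the values of $kt_k^\circ$ for $k=1,2,10$ are about $0.0492$, $0.0496$ and $0.0499$.

## 5 FWER of the CBP with uniform null $p$-values

The distributions that approach (1) have strongly inflated null $p$-values, which is the situation for which conditionalization is intended. If the null $p$-values are exactly uniform, the worst case depends on $\lambda$.

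**Theorem 2.** *Let $\alpha,\lambda\in(0,1)$. Let $\mathrm{FWER}^{\mathrm{unif}}_n$ be the supremum of the FWER of the CBP over all problems with $n$ true hypotheses whose $p$-values are standard uniform and PRDS. Then*
$$
\lim_{n\to\infty}\mathrm{FWER}^{\mathrm{unif}}_n=\lambda(1-e^{-\alpha})+(1-\lambda)\kappa(\alpha).
$$

By Proposition 1, this limit equals
$$
\alpha+\frac{\alpha^2}{2}\Big((1-\lambda)\frac{\pi^2}{6}-1\Big)+O(\alpha^3). \tag{5}
$$
The sign of the quadratic term decides validity for all $n$ at once.

**Corollary 1.** *Let $\lambda_c=1-6/\pi^2\approx0.392$. For each $\lambda\ne\lambda_c$ there is an $\alpha_0>0$ such that the following holds for every $\alpha\le\alpha_0$.*

*(a) If $\lambda>\lambda_c$, then $\mathrm{FWER}^{\mathrm{unif}}_n\le\alpha$ for every $n$.*

*(b) If $\lambda<\lambda_c$, then $\mathrm{FWER}^{\mathrm{unif}}_n>\alpha$ for all sufficiently large $n$.*

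Consequently, at the customary $\lambda=1/2$ and sufficiently small $\alpha$, the CBP is valid for all uniform PRDS null $p$-values and invalid for some inflated ones. The uniform case is not least favorable.

## 6 FWER under association: a counterexample

A random vector is *associated* if any two bounded increasing functions of it have nonnegative covariance. Increasing functions of independent variables are associated (Esary, Proschan and Walkup, 1967).

Let $0<\tau<\lambda$. Take $U_1,\dots,U_m$ standard uniform and $Y$ uniform on $(\tau,1]$, all independent, and set
$$
p_i=\begin{cases}U_i,&U_i\le\tau,\\ Y,&U_i>\tau.\end{cases} \tag{6}
$$
These $p$-values are standard uniform and associated. They also follow a monotone latent variable model in the sense of Holland and Rosenbaum (1986). They are not supra-uniform given $Y$, so the mixture result of Ellis et al. does not apply.

For $\tau=\alpha\lambda$, the CBP rejects whenever $Y>\lambda$ and exactly one $U_i$ is below $\tau$. Its FWER is therefore at least $m\alpha\lambda(1-\lambda)(1-\alpha\lambda)^{m-2}$. With $\alpha=0.05$, $\lambda=1/2$ and only five hypotheses, this exceeds $0.057$. Lowering the critical values does not restore control.

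**Proposition 4.** *Let $\lambda\in(0,1)$ and let $t$ be any critical sequence. Over all finite problems with associated supra-uniform null $p$-values, the supremum of the FWER of either procedure is $1$. With associated standard uniform null $p$-values, it is at least $1-\lambda$.*

## 7 Discussion

How far conditionalization extends beyond independence depends on the form of positive dependence. Under association, none of the procedures considered here has a nontrivial guarantee that holds for every number of hypotheses. Under PRDS and supra-uniformity, the CBP misses its level by a second-order term, and the critical values (4) give exact worst-case control.

These guarantees apply to one-sided normal tests with any nonnegative correlation matrix. Our extremal distributions are not normal, so the paper does not decide whether the unmodified CBP has level $\alpha$ in that model. We have also not determined the exact worst case for a fixed number of hypotheses. Finally, Corollary 1 is relevant to simulation studies: examining only uniform null $p$-values can miss a failure of a conditionalized procedure.

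## Appendix A: Proofs

We use the notation
$$
B_r=\sum_{k\ge r}\frac{r}{k(k+1)}\,\rho_r\cdots\rho_k .
$$
Since $\rho_k\ge1$ and the coefficients sum to one, $B_r\ge1$. All $B_r$ are finite if $\sum w_k<\infty$, and all are infinite otherwise.

### A.1 Identities for the weights

**Lemma 1.** *If $\sum w_k<\infty$, then for every $r$,*
$$
1-\frac1{B_r}=\frac{\sum_{k\ge r}w_ka_k}{\sum_{k\ge r}w_k},\qquad
B_r=\rho_r\,\frac{1+rB_{r+1}}{r+1},\qquad
B_r(1-t_r)^r\ge1 .
$$

*Proof.* Put $\Pi_k=\rho_1\cdots\rho_k$ and $\Pi_0=1$. The definition of $a_k$ gives
$$(1-a_k)w_k=\frac{\Pi_{k-1}}k-\frac{\Pi_k}{k+1}.$$
Since $\Pi_k$ is nondecreasing, $\Pi_k/(k+1)\le\sum_{j>k}w_j\to0$. Hence $\sum_{k\ge r}(1-a_k)w_k=\Pi_{r-1}/r$. Dividing by $\sum_{k\ge r}w_k=B_r\Pi_{r-1}/r$ proves the first claim.

The second claim follows by separating the term $k=r$ in $B_r$. For the third, Jensen's inequality and $t_k\to0$ give
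$$
\log B_r\ge\sum_{k\ge r}\frac r{k(k+1)}\sum_{j=r}^k\log\rho_j
=\sum_{j\ge r}\frac rj\log\rho_j=-r\log(1-t_r).\qquad\square
$$

### A.2 The upper bound

Let $p_1,\dots,p_n$ be the null $p$-values, assumed supra-uniform and PRDS, with distribution functions $F_i$. Put $q_i=F_i(\lambda)$. Hypotheses with $q_i=0$ are almost surely discarded, so we delete them.

Let $S$ be the number of retained true hypotheses. For both procedures, a false rejection implies
$$S\ge1\quad\text{and}\quad\min_{i\le n}p_i\le\lambda t_S.$$
For the single-step procedure this holds because $R\ge S$. For the step-down procedure, the first false rejection occurs at a step $j$ with $j-1\le R-S$, so $t_{R-j+1}\le t_S$.

We next pass to uniform variables. With additional independent standard uniforms $\xi_i$, let
$$V_i=(1-\xi_i)F_i(p_i-)+\xi_iF_i(p_i),\qquad x_i=V_i/q_i.$$
Then $V_i$ is standard uniform and $p_i=F_i^{-1}(V_i)$ almost surely (Rüschendorf, 2009). Thus $x_i$ has density $q_i$ on $[0,1]$, and the events $\{x_i\le1\}$ and $\{p_i\le\lambda\}$ agree almost surely. On these events, supra-uniformity gives $x_i\le F_i(p_i)/q_i\le p_i/\lambda$.

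Positive regression is preserved. Indeed, averaging a bounded increasing function of $\boldsymbol x_{-i}$ over $\boldsymbol\xi_{-i}$ gives an increasing function of $\boldsymbol p_{-i}$. Its conditional expectation given $(p_i,\xi_i)$ is a nondecreasing function of $p_i$, and hence of $x_i$.

Put $M=\min_i x_i$ and $\mathcal E=\{S\ge1,\ M\le t_S\}$. We have shown that $\mathrm{FWER}\le P(\mathcal E)$.

**Lemma 2.** *Suppose that $b_1,\dots,b_n$ satisfy $b_n(1-t_n)^n\ge1$ and*
$$
b_k=\rho_k\,\frac{1+kb_{k+1}}{k+1}=\frac{1+kb_{k+1}}{k+1-a_k}\qquad(1\le k<n). \tag{7}
$$
*Let $b^*=\max_kb_k$. Then*
$$
P(\mathcal E)+\big(b_n(1-t_n)^n-1\big)\frac{E[S]}{n}\ \le\ (b^*-1)\big(P(S\ge1)-P(\mathcal E)\big). \tag{8}
$$

*Proof.* Let $I_k=[t_{k+1},t_k]$ for $k<n$, and $I_n=[0,t_n]$. Define $c$ on $[0,t_1]$ by
$$
1+kc(u)=b_k\Big(\frac{1-t_k}{1-u}\Big)^k,\qquad u\in I_k .
$$
By (7), these formulas agree at common endpoints. The function $c$ is continuous and increasing, with
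$$kc(t_k)=b_k-1,\qquad nc(0)=b_n(1-t_n)^n-1\ge0.$$
In the interior of $I_k$ we have $(1-u)c'(u)=1+kc(u)$. As $c\ge0$, it follows that, apart from finitely many $u$,
$$
(1-u)c'(u)\ge1+kc(u)\qquad\text{whenever }k\le n\text{ and }u\le t_k. \tag{9}
$$

For each $i$, put
$$
S_i=1+\#\{j\ne i:x_j\le1\},\qquad T_i=\min\Big(t_{S_i},\ \min_{j\ne i}x_j\Big).
$$
The variable $T_i$ is an increasing function of $\boldsymbol x_{-i}$. Let $G_i(s,x)=P(T_i\ge s\mid x_i=x)$, using a regular conditional distribution. Outside one null set of values of $x$, this is nondecreasing in $x$ for every rational $s$, and then for every $s$ by left continuity. Therefore, for almost every $s\in[0,t_1]$,
$$
(1-s)\,G_i(s,s)\le\int_s^1G_i(s,x)\,dx .
$$
Multiply by $q_ic'(s)$ and integrate over $[0,t_1]$. Fubini's theorem gives
$$
E\big[(1-x_i)c'(x_i);\ x_i\le T_i\big]\le E\big[c(x_i\wedge T_i)-c(0);\ x_i\le1\big]. \tag{10}
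$$

Now sum (10) over $i$. On $\mathcal E$, an index attaining the minimum $M$ satisfies $x_i\le T_i$. Also, $M$ almost surely avoids the exceptional points of (9). So the sum of the left sides is at least $E[1+Sc(M);\mathcal E]$.

Every retained index has $x_i\wedge T_i=M\wedge t_S$. So the sum of the right sides equals
$$
E[Sc(M);\mathcal E]+E[b_S-1;\ \mathcal E^c,\ S\ge1]-c(0)E[S].
$$
Cancelling $E[Sc(M);\mathcal E]$ and using $b_S\le b^*$ proves (8). $\square$

### A.3 The extremal distributions

Fix $1\le r\le K$, define $N$ by (2), and put $\mu=1/E[1/N]$. Let $\nu$ be the distribution of the variable-length vector $(U_1,\dots,U_N)$ under the probability measure $(\mu/N)\,dP$. Two facts are immediate from (2):

- $N$ is nonincreasing in each $U_j$.
- The event $\{N=k\}$ is invariant under permutations of $U_1,\dots,U_k$.

Let $\mathcal A=\{\min(U_1,\dots,U_N)>t_N\}$ be the event of no rejection.

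**Lemma 3.** *We have*
$$
\frac1{\nu(\mathcal A)}\ge\sum_{k=r}^{K-1}\frac r{k(k+1)}\,\rho_r\cdots\rho_k .
$$
*Hence $\limsup_{K\to\infty}\nu(\mathcal A)\le1/B_r$. Conditionally on $\mathcal A$, the distribution $\nu$ is uniform on $(t_r,1]^r$.*

*Proof.* For $r-1\le k<K$, let
$$
\gamma_k=P\big(\min(U_1,\dots,U_l)>t_l\text{ for all }k<l\le K\big)
=(1-t_{k+1})^k\prod_{l=k+1}^K(1-t_l).
$$
For $r\le k<K$ we have $P(N\le k)=\gamma_k$ and $\gamma_k/\gamma_{k-1}=\rho_k$.

The event $\mathcal A$ says that $U_1,\dots,U_r>t_r$ and that $U_l>t_l$ for $r<l\le K$. On it $N=r$. This proves the last assertion and gives $\nu(\mathcal A)=\mu\gamma_{r-1}/r$. The inequality now follows from
$$
\frac1\mu=\sum_{k\ge r}\frac{P(N\le k)}{k(k+1)}
\ge\gamma_{r-1}\sum_{k=r}^{K-1}\frac{\rho_r\cdots\rho_k}{k(k+1)}.\qquad\square
$$

**Lemma 4.** *Fix $r\le K$ and $\lambda,\varepsilon\in(0,1)$. For every sufficiently large $m$ there is an exchangeable PRDS vector of $m$ standard uniform $p$-values, with a joint density, whose rescaled retained subvector has the following distribution:*

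- *with probability $\delta_m$, it consists of $m$ independent standard uniforms;*
- *with probability $(1-\delta_m)(1-\varepsilon)$, it is drawn from $\nu$;*
- *with probability $(1-\delta_m)\varepsilon$, it is empty.*

*Here $\delta_m\le\lambda$ and $\delta_m\to\lambda$.*

*Proof.* Call the three states *full*, *sparse* and *empty*. Define $\delta_m$ by
$$
\delta_m+(1-\delta_m)(1-\varepsilon)\mu/m=\lambda. \tag{11}
$$
For large $m>K$ we have $0<\delta_m<\lambda$, and $\delta_m\to\lambda$.

Construct $\boldsymbol X\in([0,1]\cup\{\infty\})^m$ as follows. In the full state, its coordinates are independent standard uniforms. In the sparse state, put a draw from $\nu$ at a uniformly random ordered set of distinct positions, and put $\infty$ elsewhere. In the empty state, put $\infty$ everywhere.

Set $p_i=\lambda X_i$ if $X_i\le1$, and $p_i=\lambda+(1-\lambda)\xi_i$ otherwise, with independent standard uniforms $\xi_i$. The resulting vector is exchangeable and has a density. It suffices to prove that $X_i$ has constant density $\lambda$ on $[0,1]$, and that $\boldsymbol X_{-i}$ is stochastically increasing in $X_i\in[0,1]\cup\{\infty\}$. Indeed, $\boldsymbol p_{-i}$ is then stochastically increasing in $p_i$. This implies PRDS, because the section of an increasing set at $p_i=u$ grows with $u$.

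*Step 1: values in $[0,1]$.* Let $\sigma$ be an independent uniformly random injection from $\{2,\dots,K\}$ into $\{1,\dots,m\}\setminus\{i\}$. Let $\boldsymbol Z(x)$ have the value $U_j$ at position $\sigma(j)$ for $2\le j\le N(x,U_2,\dots,U_K)$, and $\infty$ elsewhere. Since $N$ is nonincreasing, $\boldsymbol Z(x)$ is coordinatewise nondecreasing in $x$.

In the sparse state, position $i$ is occupied with conditional probability $N/m$. By the symmetry of $\{N=k\}$, we may take its occupant to be $U_1$. The factor $N/m$ cancels the $1/N$ in the definition of $\nu$. So for bounded measurable $g$ and $h$,
$$
E\big[g(X_i)h(\boldsymbol X_{-i});\,X_i\le1\mid\text{sparse}\big]
=\frac\mu m\int_0^1g(x)\,E\,h(\boldsymbol Z(x))\,dx,
$$
where on the right the $U_j$ are independent standard uniforms.

Together with (11), this shows that $X_i$ has density $\lambda$ on $[0,1]$. Given $X_i=x\le1$, the vector $\boldsymbol X_{-i}$ consists of independent uniforms with probability $\delta_m/\lambda$, and is otherwise distributed as $\boldsymbol Z(x)$. These mixture weights do not depend on $x$. Stochastic monotonicity on $[0,1]$ follows.

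*Step 2: the value $\infty$.* Let $Q$ be the distribution of $\boldsymbol X_{-i}$ given the sparse state and $X_i=\infty$. Under $Q$, given that there are $k$ finite values, their positions are uniformly random. Independently of the positions, the values have the density $f_k$ of $(U_1,\dots,U_k)$ given $N=k$. This density is at most $1/P(N=k)$. Hence there is a constant $C\ge1$, independent of $m$, with $f_k\le C$ for all $k$ that have positive probability.

We extract a draw from $Q$ from a vector $\boldsymbol W$ of $m-1$ independent uniforms by rejection sampling. Draw the number $k$ of finite values according to $Q$. Choose $L=\lfloor(m-1)/K\rfloor$ disjoint ordered blocks of $k$ positions uniformly at random. Accept each block with probability $f_k(\text{its values})/C$, using independent coins. If some block is accepted, keep the first such block and change all other coordinates to $\infty$.

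This succeeds with probability $s_m=1-(1-1/C)^L$, whatever the value of $k$, and $s_m\to1$. Given success, the output has distribution $Q$ and is coordinatewise at least $\boldsymbol W$.

Let $h$ be bounded and increasing, let $h_\infty=h(\infty,\dots,\infty)$, and put $\Delta=h_\infty-\int h\,dQ\ge0$. The coupling gives $h_\infty-Eh(\boldsymbol W)\ge s_m\Delta$. By Step 1, for $x\le1$,
$$
h_\infty-E[h(\boldsymbol X_{-i})\mid X_i=x]\ge(\delta_m/\lambda)\,s_m\Delta .
$$
Given $X_i=\infty$, the state is sparse or empty, and it is sparse with probability at most $1-\varepsilon$. Thus
$$
h_\infty-E[h(\boldsymbol X_{-i})\mid X_i=\infty]\le(1-\varepsilon)\Delta .
$$
For large $m$ we have $(\delta_m/\lambda)s_m\ge1-\varepsilon$, which gives the required monotonicity for all $h$ at once. $\square$

To obtain inflated examples we use the following *stretching* operation. For $0<q\le\lambda$, let $\phi$ be the piecewise linear function through $(0,0)$, $(q,\lambda)$ and $(1,1)$. If $p_i$ is standard uniform, then $\phi(p_i)$ has density $q/\lambda\le1$ below $\lambda$ and $(1-q)/(1-\lambda)\ge1$ above it. So $\phi(p_i)$ is supra-uniform. As $\phi$ is an increasing bijection, it preserves PRDS and association. Conditionalizing the $\phi(p_i)$ at $\lambda$ gives exactly the same rescaled vector as conditionalizing the $p_i$ at $q$.

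*Proof of Theorem 1.* Put $B=\sup_rB_r$. By Lemma 1, the assertion is that $\mathrm{FWER}^*(t)=1-1/B$, with $1/\infty=0$.

For the upper bound we may assume $B<\infty$. Lemma 1 allows the choice $b_k=B_k$ in Lemma 2. Dropping the nonnegative second term on the left of (8) and rearranging gives
$$
\mathrm{FWER}\le(1-1/B)\,P(S\ge1). \tag{12}
$$

For the lower bound, apply Lemma 4 with threshold $q\le\lambda$ and stretch the result. All hypotheses are true, so both procedures have FWER at least $(1-q)(1-\varepsilon)(1-\nu(\mathcal A))$. Take $K$ large and $q,\varepsilon$ small, choosing $m$ last. Lemma 3 yields $\mathrm{FWER}^*(t)\ge1-1/B_r$ for every $r$. $\square$

### A.4 Specific procedures

*Proof of Proposition 1.* For $t_k=\alpha/k$, telescoping gives
$$
\rho_1\cdots\rho_k=\frac{(1-\alpha/(k+1))^k}{\prod_{j\le k}(1-\alpha/j)}=O(k^\alpha).
$$
Thus $\sum w_k<\infty$, and the right side of (3) is $B_1$.

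Regard $a_k$ as a function of $\alpha$. Then $a_k(0)=0$, and differentiation gives $a_k'(\alpha)=e^{\psi(k,\alpha)}$, where
$$
\psi(k,\alpha)=(k-1)\log\Big(1-\frac\alpha k\Big)-(k+1)\log\Big(1-\frac\alpha{k+1}\Big).
$$
Treat $k\ge1$ as a real variable. Using $\log y\le y-1$, we find
$$
\frac{\partial\psi}{\partial k}
=\log\frac{1-\alpha/k}{1-\alpha/(k+1)}+\frac{\alpha(k-1)}{k(k-\alpha)}-\frac\alpha{k+1-\alpha}
\le\frac\alpha k\Big(\frac{k-1}{k-\alpha}-\frac{k+1}{k+1-\alpha}\Big)<0 .
$$
Also $\psi(k,\alpha)\to0$ as $k\to\infty$. Integrating in $\alpha$ shows that $a_k$ decreases strictly to $\alpha$.

The tail averages in (1) are therefore largest at $r=1$. So $\mathrm{FWER}^*=1-1/B_1=\kappa(\alpha)$, and this lies strictly between $\alpha$ and $a_1=\alpha/(1-\alpha/2)$.

As $\alpha\to0$, we have $\psi(k,\alpha)=\alpha/k+O(\alpha^2)$ uniformly in $k$. Hence
$$
a_k=\alpha+\frac{\alpha^2}{2k}+O(\alpha^3)\qquad\text{uniformly in }k. \tag{13}
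$$
Moreover, $w_k\ge1/(k(k+1))$ and $\sum w_k=1/(1-\kappa(\alpha))=1+O(\alpha)$. Replacing the normalized weights by $1/(k(k+1))$ thus changes them by $O(\alpha)$ in total. It follows that
$$
\kappa(\alpha)=\alpha+\frac{\alpha^2}2\sum_{k\ge1}\frac1{k^2(k+1)}+O(\alpha^3),
$$
and the series equals $\pi^2/6-1$. $\square$

*Proof of Proposition 2.* Let $\beta=-\log(1-\alpha)$. Then $\rho_k=e^{\beta/(k+1)}$, so $w_k$ is of exact order $k^{\beta-2}$. If $\beta\ge1$, the weights are not summable and the worst case is 1. If $\beta<1$, they are summable, and $a_k=(k+1)(1-e^{-\beta/(k+1)})$ increases to $\beta$. The supremum in (1) is then $\beta$. $\square$

*Proof of Proposition 3.* (a) The product (4) converges and defines a critical sequence with $1/\rho_k=1-\alpha/(k+1)$. Thus $a_k=\alpha$ for all $k$ and $w_k=O(k^{\alpha-2})$. Theorem 1 gives $\mathrm{FWER}^*(t^\circ)=\alpha$.

Every critical sequence satisfies $-\log(1-t_k)=\sum_{j\ge k}j^{-1}\log\rho_j$. For $t^\circ$ we have $\log\rho_j>\alpha/(j+1)$, which gives $t_k^\circ>1-e^{-\alpha/k}$. The CBP has all local levels above $\alpha$, and so has larger $\rho_j$. This gives $t_k^\circ<\alpha/k$.

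(b) Let $\eta>0$ be the fraction of the volume of $(t_r^\circ,1]^r$ on which the MTP makes a rejection. Build $\nu$ from $t^\circ$ and this $r$. By Lemma 3, the MTP makes a rejection with $\nu$-probability $1-(1-\eta)\nu(\mathcal A)$, and $\limsup_K\nu(\mathcal A)\le1-\alpha$. Lemma 4 and stretching show that the worst-case FWER of its conditionalized version is at least $1-(1-\eta)(1-\alpha)>\alpha$. $\square$

### A.5 Uniform null $p$-values

*Proof of Theorem 2.* Write $\kappa=\kappa(\alpha)$ and $B=B_1=1/(1-\kappa)$. For large $n$, Lemma 4 with $r=1$ gives an example whose FWER is
$$
\delta_n\big(1-(1-\alpha/n)^n\big)+(1-\delta_n)(1-\varepsilon)(1-\nu(\mathcal A)).
$$
Letting $n\to\infty$, and then $K\to\infty$ and $\varepsilon\to0$, proves the lower bound.

For the upper bound, set $b_n=B$ and define the other $b_k$ by (7). Lemma 2 applies because $B(1-\alpha/n)^n\ge(1-\alpha)/(1-\kappa)>1$. Since $E[S]=\lambda n$, inequality (8) gives
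$$
1-P(\mathcal E)\ge\frac B{b^*}\Big[(1-\lambda)(1-\kappa)+\lambda(1-\alpha/n)^n\Big].
$$
The bracket is at most 1, and $b^*\ge B\ge1$. Therefore
$$
\mathrm{FWER}^{\mathrm{unif}}_n\le(1-\lambda)\kappa+\lambda\big(1-(1-\alpha/n)^n\big)+(b^*-B). \tag{14}
$$

It remains to show that $b^*-B\to0$. Since $a_k$ decreases to $\alpha$ and $\alpha<\kappa<a_1$, there is a least index $k_0\ge2$ with $a_{k_0}\le\kappa$. Let $n\ge k_0$. For $k_0\le k\le n$, downward induction in (7) gives $b_k\le B$, because $(1+kB)/(k+1-\kappa)=B$.

For $k<k_0$, subtract the recursions for $b_k$ and $B_k$ to obtain
$$
b_k-B_k=(B-B_n)\prod_{j=k}^{n-1}\frac j{j+1-a_j}.
$$
By Lemma 1 and the monotonicity of the local levels, $1/(1-\alpha)\le B_j\le B$ for all $j$. Hence
$$
b^*-B\le\Big(B-\frac1{1-\alpha}\Big)\max_{k<k_0}\ \prod_{j=k}^{n-1}\frac j{j+1-a_j}. \tag{15}
$$
The products tend to zero as $n\to\infty$, since $a_j\le\kappa<1$ for $j\ge k_0$. $\square$

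*Proof of Corollary 1.* Part (b) follows from Theorem 2 and (5).

For (a), note that $(\pi^2-6)/12>1/4$. By (13) and Proposition 1, all sufficiently small $\alpha$ satisfy $a_2<\kappa<a_1\le1/2$. Thus $k_0=2$, and
$$\frac j{j+1-a_j}\le\frac j{j+1/2}\le\sqrt{\frac j{j+1}}.$$
So (15) gives $b^*-B=O(\alpha^2n^{-1/2})$. Also
$$1-(1-\alpha/n)^n\le\alpha-(1-1/n)\alpha^2/2+\alpha^3/6.$$
Substituting in (14) yields, for $n\ge2$ and with an absolute implied constant,
$$
\mathrm{FWER}^{\mathrm{unif}}_n\le\alpha+\frac{\alpha^2}2\Big((1-\lambda)\frac{\pi^2}6-1+O(\alpha+n^{-1/2})\Big).
$$
If $\lambda>\lambda_c$, there are therefore $n_0$ and $\alpha_1>0$ such that this is at most $\alpha$ whenever $n>n_0$ and $\alpha\le\alpha_1$.

Now let $n\le n_0$. The average of a nondecreasing function over $(\lambda,1]$ is at least its average over $[0,1]$. So PRDS gives
$$P(p_1,\dots,p_i>\lambda)\ge(1-\lambda)P(p_1,\dots,p_{i-1}>\lambda),$$
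and hence $P(S=0)\ge(1-\lambda)^n$. By (12), the FWER is at most $\kappa(\alpha)\big(1-(1-\lambda)^{n_0}\big)$. This is below $\alpha$ for small $\alpha$, because $\kappa(\alpha)/\alpha\to1$. $\square$

### A.6 Association

*Proof of Proposition 4.* Use (6) with $\tau=\theta/m$ for a fixed $\theta>0$, and let all hypotheses be true. The count $J=\#\{i:U_i\le\tau\}$ is independent of $Y$ and converges in distribution to a Poisson variable with mean $\theta$.

If $Y>\lambda$, then $R=J$. In that case both procedures make a rejection whenever $J\ge1$ and $\tau<\lambda t_J$. Each $t_j$ is positive and $\tau\to0$, so
$$\liminf_{m\to\infty}\mathrm{FWER}\ge(1-\lambda)(1-e^{-\theta}).$$
Letting $\theta\to\infty$ proves the statement for uniform $p$-values. Applying it at threshold $q\le\lambda$ and stretching gives the lower bound $1-q$ for supra-uniform $p$-values. Finally, let $q\to0$. $\square$
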